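# The Heating Period of SAEM-MCMC for Bayesian Deformable Models: A Divergence Study

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allassonnière, Kuhn and Trouvé estimate deformable templates by a stochastic approximation EM algorithm coupled with a hybrid Gibbs sampler. Most of their iterations belong to a heating period, in which the step-size equals one. We ask whether this period has an equilibrium. With exact simulation of the deformations, we prove that it is always geometrically ergodic. With the hybrid Gibbs sampler, it is never geometrically ergodic when there are fewer images than deformation coefficients. It is transient once the number of coefficients exceeds a constant multiple of the sample size plus the prior weight. Then, for any data and any initialization, the estimated covariance tends to infinity and the estimated template returns to the prior mean.

## 1. Introduction

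Deformable template models describe a population of images by one exemplar and a law on its deformations. In the Bayesian formulation of [1], the deformations are hidden Gaussian variables with unknown covariance. Allassonnière, Kuhn and Trouvé [3] compute the maximum a posteriori (MAP) estimator by the SAEM-MCMC algorithm [6, 9], simulating the deformations one coordinate at a time. They prove a convergence theorem for decreasing step-sizes and truncation on random boundaries.

Their experiments begin with a *heating period*, in which the step-size is one and the algorithm has no memory. It takes up to 150 of at most 200 iterations. Its purpose is to bring the algorithm to the relevant part of the parameter space, which suggests that the algorithm would stay there if the heating went on. In this paper we ask whether that is true.

The theory for small step-sizes [2, 3, 7, 9] does not address the question. With exact simulation, the heating period is the stochastic EM algorithm of Celeux and Diebolt [5]. Nielsen [12] studied its ergodicity, under conditions which have to be checked for each model. The closest negative results known to us concern other algorithms. Hobert and Casella [8] showed that Gibbs samplers for improper posteriors are not positive recurrent. Łatuszyński, Roberts and Rosenthal [10] constructed an adaptation rule that makes a Gibbs sampler transient. Here the parameters are maximized rather than sampled, and the adaptation rule is the ordinary M-step.

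Our contribution has three parts. First, we prove that the heating period with exact simulation is geometrically ergodic, even for the improper priors used in [3]. Second, we prove that the hybrid Gibbs sampler destroys this property whenever the sample size is below the dimension of the deformations. This covers the experiments of [3]. Third, and this is the main result, we prove almost sure divergence when the dimension is a large enough multiple of the sample size plus the prior weight. The divergence is caused by the alternation of the two steps, since the sampler is geometrically ergodic for each fixed parameter [3].

The mechanism is overfitting. A covariance fitted to a few large vectors predicts each of their coordinates almost perfectly from the others. The Gibbs sampler then feels almost no restoring force and moves like a random walk, which escapes in high dimension.

Sections 2 and 3 recall the model and the algorithm. The results are stated in Section 4 and proved in Sections 5 and 6. Section 7 discusses their limits.

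## 2. Observation model

We observe images $y_1,\dots,y_n$ at finitely many pixels $(v_u)_{u\in\Lambda}$ of $\mathbb R^2$. The template and the deformations are
$$I_\alpha=\sum_{j=1}^{k_p}K_p(\cdot,v_{p,j})\alpha^j,\qquad z_\beta=\sum_{j=1}^{k_g}K_g(\cdot,v_{g,j})\beta^j,$$
with $\beta\in\mathbb R^d$ and $d=2k_g$. We write $z_\beta(v_u)=T_u\beta$, where $T_u$ is a $2\times d$ matrix. The hidden variables $\beta_i$ are independent with law $\mathcal N(0,\Gamma)$. Up to a constant, the likelihood of image $i$ is
$$L_i(\beta,\alpha)=\prod_{u\in\Lambda}\exp\Big(-\frac{(y_i(u)-I_\alpha(v_u-T_u\beta))^2}{2\sigma^2}\Big).$$
The prior on $\alpha$ is $\mathcal N(\mu_p,\Sigma_p)$. The prior density of $\Gamma$ is proportional to $(\det\Gamma)^{-a_g/2}\exp(-a_g\operatorname{tr}(\Gamma^{-1}\Sigma_g)/2)$, with $a_g>0$ and $\Sigma_g$ positive definite. As in the convergence analysis of [3], $\sigma^2$ is fixed. The data are arbitrary.

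Throughout, we make the following assumption, which Gaussian kernels satisfy.

**(H)** Each function $K_p(\cdot,v_{p,j})$ is continuous and is $o(|v|^{-2})$ at infinity. Each $T_u$ has rank two.

Let $\kappa\ge1$ be the largest eigenvalue of $\Sigma_g^{-1}$ after this matrix has been rescaled to have unit diagonal. In [3], $\Sigma_g^{-1}$ is the Gram matrix of a Gaussian kernel of standard deviation $\sigma_g$. On a square grid of mesh $h$, its row sums give $\kappa\le(1+\sqrt{2\pi}\,\sigma_g/h)^2$, whatever the number of control points.

## 3. Parameter estimation during the heating period

Let $B$ be the $d\times n$ matrix with columns $\beta_i$. Put $K_p^\beta(u,j)=K_p(v_u-T_u\beta,v_{p,j})$ and
$$S_1=\sum_i(K_p^{\beta_i})^ty_i,\qquad S_2=\sum_i(K_p^{\beta_i})^tK_p^{\beta_i},\qquad m=n+a_g .$$
With unit step-size, the M-step returns $\theta(B)=(\alpha(B),\Gamma(B))$, where
$$\alpha(B)=\mu_p+(S_2+\sigma^2\Sigma_p^{-1})^{-1}(S_1-S_2\mu_p),\qquad \Gamma(B)=\frac{BB^t+a_g\Sigma_g}{m}.\tag{3.1}$$
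By (H), $\alpha(B)$ is bounded. All the likelihoods we meet therefore lie between two positive constants.

We compare two Markov chains $(B_k)$, and write $(\alpha_k,\Gamma_k)=\theta(B_k)$.

**Exact chain.** The columns of $B_{k+1}$ are drawn independently from the laws proportional to $L_i(\beta,\alpha_k)\,\mathcal N(0,\Gamma_k)(d\beta)$.

**Hybrid chain.** Each column of $B_k$ undergoes $\ell\ge1$ sweeps through the coordinates $1,\dots,d$, with $(\alpha_k,\Gamma_k)$ held fixed. At coordinate $j$, a candidate $\beta'$ is obtained by redrawing this coordinate from its conditional law under $\mathcal N(0,\Gamma_k)$. It is accepted with probability $1\wedge L_i(\beta',\alpha_k)/L_i(\beta,\alpha_k)$.

For $\ell=1$, the hybrid chain is the heating period of [3], run without truncation.

## 4. Stability analysis

**Theorem 4.1.** *For all $n$, $d$ and $a_g>0$, the exact chain has a unique invariant probability. From every starting point it converges to this probability in total variation at a geometric rate.*

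**Theorem 4.2.** *Assume $n<d$, and let $a_g>0$ and $\ell$ be arbitrary. There is a $\gamma<\infty$ such that, for every starting point and every bounded set, the first time $\tau\ge1$ at which the hybrid chain visits this set satisfies*
$$\liminf_{t\to\infty}t^{\gamma}\,\mathbb P(\tau>t)>0 .$$
*In particular, the hybrid chain is not geometrically ergodic.*

**Theorem 4.3 (Divergence of the heating period).** *There is an absolute constant $c_0$ with the following property. Assume*
$$d\ \ge\ c_0\,\ell^2\kappa^4\log(2\ell\kappa)\,(n+a_g).\tag{4.1}$$
*Then, from every starting point, the hybrid chain behaves as follows.*

1. *Almost surely, the $n$ largest eigenvalues of $\Gamma_k$ exceed $k/(\log k)^5$ for all large $k$. In particular, there is no invariant probability.*
2. *The template coefficients $\alpha_k$ converge in probability to $\mu_p$.*
3. *The probability that iteration $k$ contains a rejection tends to zero.*

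In [3] one has $\mu_p=0$, so the limiting template is the blank image.

**Remark 1.** The proofs of Theorems 4.2 and 4.3 also apply when $\sigma^2$ is re-estimated as in [3]. They use only (3.1) and a positive lower bound on $\sigma^2$, which its prior provides.

**Remark 2.** These results do not contradict [3], where the step-sizes eventually decrease. Condition (4.1) also requires $a_g$ to be below the bound $4k_g+1$ imposed in the model of [3]. The experiments there take $a_g=0.1$ or $0.5$.

## 5. Proof of Theorems 4.2 and 4.3

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. Constants $c>0$ and the symbols $O$, $o$ may depend on the model, the data and $\ell$. They never depend on the state $B$.

### 5.1. Standardized coordinates

Rescaling the coordinates of $\beta$ changes neither the sampler nor (H). We may therefore assume that $W=(a_g\Sigma_g)^{-1}$ has unit diagonal, so that $\|W\|=\kappa$. For a state $B$, set
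$$P=(BB^t+W^{-1})^{-1},\qquad K=(\mathrm{Id}+B^tWB)^{-1}.$$
Then $\Gamma(B)^{-1}=mP$, and Woodbury's formula gives
$$P=W-WBKB^tW,\qquad PB=WBK,\qquad K=\mathrm{Id}-B^tPB.\tag{5.1}$$

For $J\subset\{1,\dots,d\}$, define $W_J,P_J,K_J$ in the same way after deleting the rows $J$ of $B$ and the rows and columns $J$ of $W^{-1}$. We pad $W_J$ and $P_J$ with zeros. These matrices satisfy (5.1). Moreover $W_J$ and $P_J$ are Schur complements in $W$ and $P$, and $P_J\le W_J\le W$.

Let $D\le\mathrm{Id}$ be the diagonal part of $P$, and put
$$C_J=D^{-1/2}P_JD^{-1/2},\qquad Y_J=D^{-1/2}P_JB.$$
We drop the index when $J$ is empty. The matrix $C$ has unit diagonal. For an integer $1\le r<d$, to be chosen later, define
$$\varepsilon=\varepsilon(B)=\max_{|J|\le r}\|K_J\|^{1/2}\in(0,1].$$
Thus $\varepsilon$ is small when $Bw$ is far from all $r$-sparse vectors for every unit vector $w$. This is close to the incompressibility condition of [15].

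Let $p_J$ be the orthogonal projection onto the span of the vectors $C^{1/2}e_j$, $j\in J$, and let $U=C^{1/2}D^{1/2}B$. The Schur complement formula and (5.1) give
$$C_J=C^{1/2}(\mathrm{Id}-p_J)C^{1/2},\qquad Y-Y_J=C^{1/2}p_JU,\qquad K_J-K=U^tp_JU.\tag{5.2}$$
Hence $\|p_JU\|\le\varepsilon$ for $|J|\le r$. Since row $j$ of $Y_{\{j\}}$ vanishes, every row of $Y$ has norm at most $\varepsilon$. It follows that $Y_J=O(\varepsilon)$ for $|J|\le r$.

**Lemma 5.1.** *Let $B'=B+D^{-1/2}Z$, and mark with a prime the quantities attached to $B'$. Let $|J|\le r$ and $E=Y_J^tZ$. Then*
$$(K_J')^{-1}=(\mathrm{Id}+E)^tK_J^{-1}(\mathrm{Id}+E)+Z^tC_JZ.\tag{5.3}$$
*If $\varepsilon|Z|$ is small enough, then*
$$\begin{aligned}K_J'={}&K_J-EK_J-K_JE^t+E^2K_J+K_J(E^t)^2+EK_JE^t\\&-K_JZ^tC_JZK_J+O(\varepsilon^5|Z|^3),\end{aligned}\tag{5.4}$$
*and each of $\varepsilon'/\varepsilon-1$, $D'D^{-1}-\mathrm{Id}$, $C'-C$ and $(Y'-Y)/\varepsilon$ is $O(\varepsilon|Z|)$.*

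*Proof.* Identity (5.3) follows by expanding both sides and using (5.1). It gives $K_J'=\tilde K(\mathrm{Id}+Z^tC_JZ\tilde K)^{-1}$ with $\tilde K=(\mathrm{Id}+E)^{-1}K_J(\mathrm{Id}+E^t)^{-1}$. This yields (5.4) and the bound on $\varepsilon'$. Next, (5.1) shows that
$$\begin{pmatrix}\mathrm{Id}&B^t\\-B&W^{-1}\end{pmatrix}^{-1}=\begin{pmatrix}K&-B^tP\\PB&P\end{pmatrix}.$$
Multiply the right-hand side on both sides by $\operatorname{diag}(\varepsilon^{-1}\mathrm{Id},D^{-1/2})$. The result is bounded. If $B$ is replaced by $B'$ and this scaling is kept, its inverse changes by $O(\varepsilon|Z|)$. The matrix itself therefore changes by $O(\varepsilon|Z|)$, which gives the other bounds. ∎

### 5.2. Comparison with a random walk

Consider one iteration from $B$, and write the current state as $B+D^{-1/2}Z$. The candidate for entry $(j,i)$ of $Z$ is
$$Z_{ji}-(Y+CZ)_{ji}+\xi/\sqrt m,\qquad \xi\sim\mathcal N(0,1).\tag{5.5}$$
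We call *free chain* the chain that uses the same Gaussian variables and accepts every candidate. Its sweeps have the classical Gauss–Seidel form [4, 14]. Let $R$ be the inverse of the lower triangular part of $C$, diagonal included, and let $M=\mathrm{Id}-RC$. A free sweep maps $Z$ to $MZ+R(-Y+\Xi/\sqrt m)$, where $\Xi$ is a standard Gaussian matrix. After $\ell$ sweeps, $Z=-HY+G$, where
$$H=\sum_{l<\ell}M^lR,\qquad G=\frac1{\sqrt m}\sum_{l<\ell}M^lR\,\Xi^{(l)}.$$
The columns of $G$ are independent with law $\mathcal N(0,N/m)$, where $N=\sum_{l<\ell}M^lR(M^lR)^t$.

We shall use four facts.

**(F1)** The matrices $M^lR$ are polynomials in the entries of $C$, hence bounded and Lipschitz in $C$. Also $N\ge RR^t\ge d^{-2}\mathrm{Id}$.

**(F2)** By (5.5), whichever candidates are accepted, every value of $Z$ proposed or visited during the iteration is $O(1+\sum_l|\Xi^{(l)}|)$.

**(F3)** Acceptance probabilities are bounded below. On the event of no rejection, the law of the final $Z$ therefore dominates a fixed multiple of the law of $-HY+G$. So its density is bounded below on every ball, uniformly in $B$. In particular, fix $s>0$, and let $\mathcal A$ be any set with $\mathbb P(sG\in\mathcal A)\ge1/2$. With probability at least $c_s>0$ there is no rejection, $Z\in\mathcal A$ and $|Z|\le1/c_s$.

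**(F4)** If the current and the proposed columns both satisfy $\min_u|T_u\beta|\ge s$, then by (H) the rejection probability is $o(s^{-2})$ as $s\to\infty$.

We now run $t$ iterations from $B$, and keep the notation $\varepsilon,D,C,Y,H$ for the starting state. Put $\eta=\varepsilon\sqrt t$ and
$$X_k=D^{1/2}(B_k-B),\qquad \varsigma=t\wedge\min\{k:\varepsilon|X_k|>\eta^{1/2}\}.$$
Let $G_k$ be the sum of the first $k$ noise terms $G$, all computed with the initial $C$. It is a Gaussian random walk. Let $\nu$ be the number of iterations among the first $\varsigma$ that contain a rejection. Let $\xi^*$ be one plus the largest modulus of the Gaussian variables used up to time $t$. Each $L^p$ norm of $\xi^*$ is $O(\sqrt{\log 2t})$.

**Lemma 5.2.** *If $\eta$ is small enough, then for $k\le\varsigma$,*
$$X_k=G_k-kHY+Q_k+O(\eta^{1/2}t\varepsilon)+O(\nu\xi^*).$$
*Here $Q_{k\wedge\varsigma}$ is a centered martingale whose maximum is $O(\eta^{1/2}\sqrt t)$ in each $L^p$. For the free chain, $\max_{k\le t}|X_k-G_k|/\sqrt t\to0$ in probability as $\eta\to0$, uniformly in $B$ and $t$.*

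*Proof.* Before time $\varsigma$, apply Lemma 5.1 and (F1). The conditional mean of a free increment of $X$ is $-HY+O(\eta^{1/2}\varepsilon)$, and its noise coefficients differ from the initial ones by $O(\eta^{1/2})$. These differences define $Q_k$, and Burkholder's inequality bounds it. By (F2), an iteration containing a rejection differs from a free one by $O(\xi^*)$.

For the free chain the same decomposition holds with $\nu=0$. Since $t\varepsilon=\eta\sqrt t$, it gives the last assertion up to time $\varsigma$, and shows that $X_\varsigma$ is $O(\sqrt t)$ in $L^2$. Finally, $\varsigma<t$ requires $|X_\varsigma|>\eta^{-1/2}\sqrt t$, which has probability $O(\eta)$. ∎

### 5.3. Proof of Theorem 4.2

Take $r=1$. Since $n<d$, there is a matrix $B^*$ that keeps rank $n$ when any one row is deleted and satisfies $T_uB^*e_i\ne0$ for all $u,i$. For a small $\delta_0$, all large $s$ and $|B-sB^*|\le\delta_0s$, we have
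$$\varepsilon(B)=O(1/s),\qquad \min_{u,i}|T_u\beta_i|\ge cs,\qquad D\ge c\,\mathrm{Id}.$$
The last bound holds because, by (5.1), $P_{jj}$ is at least the squared $W$-distance from $e_j$ to the range of $B$.

Let $\mathcal O_s$ be the ball of center $sB^*$ and radius $\delta s$, with $\delta<\delta_0$. Start in $\mathcal O_s$ and take $t=\lceil\delta^2s^2\rceil$, so that $\eta=O(\delta)$ for $s\ge1/\delta$. With probability at least $2c_1$, the walk $B+D^{-1/2}G_k$ stays within $c_2\delta s$ of $sB^*$ up to time $t$ and ends within $\delta s/2$ of $(1+\delta)sB^*$. The constants $c_1,c_2$ do not depend on $\delta$ or $s$.

Choose $\delta$ small and then $s_0$ large. By Lemma 5.2, (F2) and (F4), the following holds with probability at least $c_1$ for every $s\ge s_0$. The hybrid chain has no rejection up to time $t$, stays within $\delta_0s$ of $sB^*$, and ends in $\mathcal O_{(1+\delta)s}$.

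Increase $s_0$ so that these regions avoid the given bounded set. By (F3), the first iteration reaches $\mathcal O_{s_0}$ with some probability $c_3>0$. Repeating the previous step $j+1$ times gives
$$\mathbb P\big(\tau>\delta^2s_0^2(1+\delta)^{2j}\big)\ge c_3c_1^{j+1},$$
which is the polynomial lower bound.

By (F3), the chain is Lebesgue-irreducible and aperiodic. For such a chain, geometric ergodicity implies that the hitting time of a ball has an exponential moment from almost every starting point [11, Chapter 15]. We have just excluded this. ∎

### 5.4. Rejections are rare

The likelihood is not flat near the subspaces $\{T_u\beta_i=0\}$. They have codimension two, so a random walk approaches them again and again. We must bound the number of rejections this causes. Put
$$\Omega_u=\frac1mT_uD^{-1/2}ND^{-1/2}T_u^t,\qquad \rho(B)=\min_{u,i}|\Omega_u^{-1/2}T_u\beta_i|.$$
By (H) and (F1), $\Omega_u\ge c\,\mathrm{Id}$ and $\Omega_u^{-1/2}T_uD^{-1/2}$ is bounded. In the setting of Lemma 5.1, the quadratic forms $\Omega_u'$ and $\Omega_u$ agree up to a factor $1+O(\varepsilon|Z|)$. Each process
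$$w_k^{u,i}=\Omega_u^{-1/2}T_u(\beta_i+D^{-1/2}G_ke_i)$$
has the law of a standard planar Brownian motion observed at integer times.

**Lemma 5.3.** *If $\varepsilon$ is small enough and $1\le t\le3\varepsilon^{-3/2}$, the first $t$ iterations contain no rejection with probability at least $ct^{-1/10}$.*

*Proof.* We first find $\delta,\eta_1>0$ and an integer $t_0$ with the following property.

$(*)$ If $t\ge t_0$, $\varepsilon\sqrt t\le\eta_1$ and $\rho(B)\ge\delta\sqrt t$, then with probability at least $0.95$ there is no rejection up to time $t$, $\rho(B_t)\ge\delta\sqrt{2t}$, and $\varepsilon(B_t)\le1.05\,\varepsilon$.

We have $\mathbb P(|w_t^{u,i}|\le2\delta\sqrt t)\le2\delta^2$. Choose $\delta$ so that the sum of these bounds over $u,i$ is at most $0.01$. Planar Brownian motion does not hit points. By scaling, there is then a $\delta'>0$ such that, with probability at least $0.99$, all the walks stay at distance $2\delta'\sqrt t$ from the origin up to time $t$.

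Take $\eta_1$ small and $t_0$ large, and apply Lemmas 5.1 and 5.2 and (F2). With probability at least $0.97$, the free chain has the required values of $\rho$ and $\varepsilon$ at time $t$, and all its intermediate states satisfy $|T_u\beta_i|\ge c\delta'\sqrt t$. By (F4), the rejection probabilities along such a path have sum $o(1)$ as $t\to\infty$. This proves $(*)$.

Now let $B$ and $t$ be as in the lemma. For a large fixed $s$, with probability at least $1/2$, all the points $\Omega_u^{-1/2}T_u(\beta_i+sD^{-1/2}Ge_i)$ have norm at least $2\delta\sqrt{t_0}$. By (F3), with probability at least $c$, the first iteration has no rejection and gives $\rho(B_1)\ge\delta\sqrt{t_0}$ and $\varepsilon(B_1)\le2\varepsilon$.

Apply $(*)$ successively with the durations $2^jt_0$, for $0\le j\le\log_2t$. This is allowed because
$$2\varepsilon\,(1.05)^j\sqrt{2^jt_0}=O(\varepsilon t^{3/5})=O(\varepsilon^{1/10}).$$
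The total duration is at least $t$. All stages succeed with probability at least $c\,(0.95)^{\log_2t}\ge ct^{-1/10}$. ∎

**Lemma 5.4.** *If $\varepsilon$ is small enough and $t\le\varepsilon^{-3/2}$, then $X_\varsigma$ is $O(\sqrt t)$ in each $L^p$, $\mathbb P(\varsigma<t)=O(\eta)$, and*
$$\mathbb EX_\varsigma=-tHY+O(\eta^{1/2}t\varepsilon+t^{1/5}),\qquad \|X_\varsigma-G_t\|_{L^2}=O(\eta^{1/2}\sqrt t+t^{1/5}).$$

*Proof.* For $k<\varsigma$ we have $\varepsilon(B_k)\le2\varepsilon$. So Lemma 5.3 applies at time zero, and after every iteration that contains a rejection and ends before $\varsigma$. By the strong Markov property, $\mathbb P(\nu\ge j)\le(1-ct^{-1/10})^j$. Hence $\nu\xi^*$ is $O(t^{1/5})$ in each $L^p$.

Lemma 5.2 now bounds $X_\varsigma$, and Markov's inequality bounds $\mathbb P(\varsigma<t)$. The last two estimates follow from Lemma 5.2 and optional stopping, since $\mathbb E(t-\varsigma)=O(\eta t)$. ∎

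### 5.5. Estimates that are uniform in the dimension

From now on we assume (4.1) and take $r=\lfloor2\kappa n\rfloor$. We may suppose that $d\ge32\kappa^3n$. The next lemma compares the restoring force, whose bound does not grow with $d$, with the transverse noise, which is proportional to $d$. It plays the role of the trace condition for transience in [13].

**Lemma 5.5.** *Let $b=128\ell^2\kappa$. For every state and every $|J|\le r$,*
$$\|Y_J^tHY\|\le b\varepsilon^2,\qquad \|Y_J^tNY_J\|\le b\varepsilon^2,\qquad \operatorname{tr}(C_JN)\ge\frac d{16\kappa^2}.$$
*Moreover, $N^{1/2}C_JN^{1/2}$ has at least $n$ eigenvalues greater than or equal to $1/d$.*

*Proof.* Let $F=(\mathrm{Id}+C)^{1/2}$. We have $R^{-1}+(R^{-1})^t=F^2$. Thus $(FRF)^{-1}$ has symmetric part $\mathrm{Id}/2$, and $R+R^t=R^tR+R^tCR$. It follows that
$$\|FRF\|\le2,\qquad R^tCR=\mathrm{Id}-(\mathrm{Id}-R)^t(\mathrm{Id}-R)\le\mathrm{Id}.\tag{5.6}$$
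The same identity gives $|Mx-x|^2=|C^{1/2}x|^2-|C^{1/2}Mx|^2$ for every $x$. Summing along the orbit of $x$ and using the Cauchy–Schwarz inequality, we get
$$|C^{1/2}M^lx|\le|C^{1/2}x|,\qquad |M^lx|\le|x|+\sqrt l\,|C^{1/2}x|.$$
Hence $\|FM^lF^{-1}\|^2\le l+2$, and $\|FM^lRF\|^2\le8\ell$ for $l<\ell$. Since $\|F^{-1}\|\le1$,
$$\|FHF\|\le8\ell^2,\qquad\|FNF\|\le8\ell^2.\tag{5.7}$$

Let $J_0=\{j:P_{jj}<1/2\}$. By (5.1), $\operatorname{tr}(W-P)\le\kappa\operatorname{tr}(KB^tWB)\le\kappa n$, so $|J_0|\le r$. The rows $J_0$ of $P_{J_0}B$ vanish, and therefore
$$\|Y_{J_0}\|^2\le2\|W_{J_0}BK_{J_0}\|^2\le2\kappa\|K_{J_0}-K_{J_0}^2\|\le2\kappa\varepsilon^2.$$
By (5.2), $\|F^{-1}(Y-Y_J)\|\le\varepsilon$ whenever $|J|\le r$. Using this for both $J$ and $J_0$ gives
$$\|F^{-1}Y_J\|\le(2+\sqrt{2\kappa})\,\varepsilon\le4\sqrt\kappa\,\varepsilon.$$
Together with (5.7), this proves the first two bounds.

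Let $\pi$ be the coordinate projection onto the complement of $J_0$. Then $\|C^{1/2}\pi\|^2=\|\pi C\pi\|\le2\kappa$, and $|R^{-1}\pi|\le|C\pi|\le\sqrt{2\kappa d}$. Hence
$$d-r\le\operatorname{tr}(\pi C\pi)=\operatorname{tr}\big(\pi C^{1/2}\cdot C^{1/2}R\cdot R^{-1}\pi\big)\le2\kappa\sqrt d\,|C^{1/2}R|.$$
As $r\le d/(16\kappa^2)$, this gives $|C^{1/2}R|^2\ge d/(8\kappa^2)$. By (5.2) and (5.6),
$$\operatorname{tr}(R^tC_JR)\ge|C^{1/2}R|^2-r\ge\frac d{16\kappa^2}\ge n.$$
The eigenvalues of $R^tC_JR$ lie in $[0,1]$, so at least $n$ of them are at least $1/d$. The last two assertions now follow from $N\ge RR^t$. ∎

### 5.6. The drift condition

We use a smooth substitute for the maximum that defines $\varepsilon$. Fix a $\frac12$-net of the unit sphere of $\mathbb R^n$ with at most $5^n$ points. Let $n_*\le5^n(ed/r)^r$ be the number of pairs $(J,w)$ with $|J|\le r$ and $w$ in the net. Put $q=\lceil2\log n_*\rceil$ and
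$$\Phi(B)=\sum_{J,w}(w^tK_Jw)^q,\qquad \psi=\Phi^{1/q}.$$
The net property gives $\varepsilon^2\le4\max_{J,w}w^tK_Jw$. Hence
$$\varepsilon^2/4\le\psi\le2\varepsilon^2.\tag{5.8}$$

**Lemma 5.6.** *If $c_0$ is large enough, there is an $\varepsilon_0>0$ such that, for $\varepsilon(B)\le\varepsilon_0$ and $t=\lfloor\varepsilon^{-3/2}\rfloor$,*
$$\mathbb E\,\psi(B_\varsigma)\le\psi(B)-c\,t\,\psi(B)^2.$$

*Proof.* By (5.4), there are a linear form $\Phi_1(Z)=O(\varepsilon^{2q+1}|Z|)$ and a quadratic form $\Phi_2(Z)=O(\varepsilon^{2q+2}|Z|^2)$ such that
$$\Phi(B+D^{-1/2}Z)=\Phi(B)+\Phi_1(Z)+\Phi_2(Z)+O\big(\varepsilon^{2q}(\varepsilon|Z|)^3+(\varepsilon|Z|)^{8q+3}\big).$$
This holds for all $Z$, because $\Phi$ is bounded and the remainder covers the case where $\varepsilon|Z|$ is not small.

Take $Z=X_\varsigma$ and use Lemma 5.4. The remainder has mean $O(\varepsilon^{2q+3/4})$, whereas $t\varepsilon^{2q+2}$ is of order $\varepsilon^{2q+1/2}$. Also $t^{1/5}=o(t\varepsilon)$. As $\varepsilon\to0$, we obtain
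$$\mathbb E\Phi(B_\varsigma)=\Phi(B)+t\,\mathcal L+o(t\varepsilon^{2q+2}),\qquad \mathcal L=\Phi_1(-HY)+\mathbb E\Phi_2(G).\tag{5.9}$$

To bound $\mathcal L$, consider one term $x=w^tK_Jw$. It satisfies $x^2\le|K_Jw|^2\le\varepsilon^2x\le\varepsilon^4$. Let $x_1$ and $x_2$ be the linear and quadratic parts of its expansion (5.4), so that $x_1(Z)=-2w^tY_J^tZK_Jw$. We have
$$\mathbb E[GY_J^tG]=\frac{NY_J}m,\qquad \mathbb E[GK_JG^t]=\frac{\operatorname{tr}K_J}mN,\qquad \mathbb E[G^tC_JG]=\frac{\operatorname{tr}(C_JN)}m\mathrm{Id}.$$
Lemma 5.5 then gives
$$x_1(-HY)\le2b\varepsilon^4,\qquad \mathbb E\,x_1(G)^2\le\frac{4b\varepsilon^4x}m,\qquad \mathbb E\,x_2(G)\le\frac1m\Big((n+2)b\varepsilon^4-\frac{d\,x^2}{16\kappa^2}\Big).$$
The contribution of $x^q$ to $\mathcal L$ is
$$qx^{q-1}\big(x_1(-HY)+\mathbb Ex_2(G)\big)+\binom q2x^{q-2}\,\mathbb Ex_1(G)^2\le\frac qm\,x^{q-1}\Big(3(m+q)b\varepsilon^4-\frac{d\,x^2}{16\kappa^2}\Big).$$
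We sum over $(J,w)$. Since $\varepsilon^4\le16(\sum x^{q+1})^{2/(q+1)}$, Hölder's inequality gives
$$\varepsilon^4\sum x^{q-1}\le16\,n_*^{2/(q+1)}\sum x^{q+1}\le44\sum x^{q+1}.$$
Therefore
$$\mathcal L\le\frac qm\Big(132\,b\,(m+q)-\frac d{16\kappa^2}\Big)\sum x^{q+1}.$$

Write $d=2\kappa ms$. The function $r\mapsto r\log(ed/r)$ increases on $(0,d]$, and $r\le2\kappa m\le d$. Hence $m+q\le10\kappa m\log(es)$. The bracket is thus negative as soon as $s/\log(es)\ge2\cdot10^6\ell^2\kappa^3$. This follows from (4.1) when the absolute constant $c_0$ is large enough.

We conclude that $\mathcal L\le-c\,\varepsilon^{2q+2}$. By (5.9), $\mathbb E\Phi(B_\varsigma)\le(1-ct\varepsilon^2)\Phi(B)$ for small $\varepsilon$. Jensen's inequality and (5.8) end the proof. ∎

### 5.7. End of the proof of Theorem 4.3

Cut time into blocks. From a state with $\varepsilon\le\varepsilon_0$, the block has the length $\varsigma$ of Lemma 5.6. From any other state it has length one, and we call it *bad*.

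We first show that there are finitely many bad blocks. By (5.3), $(K_J')^{-1}\ge Z^tC_JZ$. By Lemma 5.5, $G^tC_JG\ge\Xi_J^t\Xi_J/(md)$, where $\Xi_J$ is a standard Gaussian $n\times n$ matrix. So for a large fixed $s$, the increment $Z=sG$ gives $\varepsilon'\le\varepsilon_0/4$ with probability at least $1/2$, from every state.

By (F3), each bad block therefore ends in $\{\varepsilon\le\varepsilon_0/4\}$ with probability at least $c$. From there, $\psi$ observed at the ends of blocks is a nonnegative supermartingale until the next bad block. By (5.8) and the maximal inequality, there is no next bad block with probability at least $1/2$. The strong Markov property proves the claim.

For assertion 1, it is thus enough to start with $\varepsilon\le\varepsilon_0$, to kill the chain at its first bad block, and to argue on the event of survival. Apply Lemma 5.6 from the first block that starts in $\{\psi\le2^{-j}\}$. The sum of $\varsigma\psi^2$ over this block and the later ones has mean $O(2^{-j})$. So the total length of the blocks that start in $\{2^{-j-1}<\psi\le2^{-j}\}$ has mean $O(2^j)$. By the Borel–Cantelli lemma, this length is at most $j^22^j$ for all large $j$.

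On survival, some block therefore starts in $\{\psi\le2^{-j}\}$ by time $O(j^22^j)$, with a random constant. The probability that a later block starts with $\psi>j^22^{-j}$ is at most $j^{-2}$, which is summable. Inside a block, $\varepsilon$ at most doubles. Hence, almost surely,
$$\varepsilon(B_k)^2=O\big((\log k)^4/k\big).$$
Since $\kappa B^tB\ge B^tWB\ge(\varepsilon^{-2}-1)\mathrm{Id}$, assertion 1 follows from (3.1). Undoing the rescaling of Section 5.1 only costs a constant factor.

Now fix $t$ and $s$, and apply Lemma 5.4 from the state $B_{k-t}$, for which $\varepsilon\to0$. With probability tending to one, $\rho(B_k)\le s$ implies that $|X_\varsigma-G_t|>t^{1/3}$ or that some $|w_t^{u,i}|$ is $O(s+t^{1/3})$. Thus
$$\limsup_{k\to\infty}\mathbb P(\rho(B_k)\le s)=O\big(t^{-4/15}+(s+t^{1/3})^2/t\big).$$
Letting $t\to\infty$ shows that $\rho(B_k)\to\infty$ in probability. The same then holds for every $|T_u\beta_i|$, so $S_1$ and $S_2$ tend to zero in probability. Assertion 2 follows from (3.1), and assertion 3 from (F2) and (F4). ∎

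## 6. Proof of Theorem 4.1

The exact chain commutes with linear changes of $\beta$, so we assume $a_g\Sigma_g=\mathrm{Id}$. Put $A_k=m\Gamma_k$. The difficulty is that $A_k$ may be large while some pixels keep a bounded displacement.

We argue by induction on $d$, in a slightly larger class of chains. The set of pixels may be empty, the maps $T_u$ are arbitrary, and the chain starts from any parameter with $A_0\ge\mathrm{Id}$ and $\alpha_0$ in a given ball. We prove that there are $\vartheta\in(0,1]$, $\lambda<1$ and $c$ such that
$$\mathbb E(\operatorname{tr}A_k)^\vartheta\le c\lambda^k(\operatorname{tr}A_0)^\vartheta+c\qquad(k\ge0).\tag{6.1}$$
This is trivial for $d=0$. By Jensen's inequality, it remains true when $\vartheta$ is decreased.

For $\Lambda'\subset\Lambda$, let $\mathcal F$ be the span of the rows of the $T_u$, $u\in\Lambda'$. The *reduced chain* is obtained by removing the other pixels from the likelihood and from $S_1,S_2$. Its orthogonal projection onto $\mathcal F$ is itself a chain of our class. Choose $\vartheta\le1/2$ such that (6.1) holds with exponent $2\vartheta$ for all such projections with $\mathcal F\ne\mathbb R^d$. Put $V_k=(\operatorname{tr}A_k)^\vartheta$.

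**Lemma 6.1.** *There is an integer $j$ such that, for every starting point with $\operatorname{tr}A_0\ge j$, one has $\mathbb EV_t\le V_0/2$ for some $1\le t\le j$.*

*Proof.* Otherwise, take a counterexample for each $j$. Along a subsequence, $\operatorname{tr}(T_uA_0T_u^t)$ is bounded for $u$ in some set $\Lambda'$ and tends to infinity for the other pixels. The form $A_0$ is then bounded on $\mathcal F$, so $\mathcal F\ne\mathbb R^d$. We shall reach a contradiction by proving that
$$\lim_{t\to\infty}\limsup_{j\to\infty}\mathbb E[V_t/V_0]=0.\tag{6.2}$$

Fix $t$. For both the full and the reduced chain, the law of $(B_1,\dots,B_t)$ has a bounded density with respect to that of the chain without pixels. Under the latter, induction on $k$ shows that $|T_u\beta_{k,i}|$ and $\operatorname{tr}(T_uA_kT_u^t)$ tend to infinity in probability for $u\notin\Lambda'$. By (H), the removed likelihood factors tend to constants, which cancel on normalization. The two values of $\alpha_k$ also differ by $o(1)$. The two laws are therefore asymptotically equal in total variation.

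The bounds on the likelihood give $\mathbb E\operatorname{tr}A_t\le c^t\operatorname{tr}A_0$, so $V_t/V_0$ is bounded in $L^2$ for both chains. It thus suffices to prove (6.2) for the reduced chain.

Let $X_k$ be the matrix whose rows are the coordinates of the $\beta_{k,i}$ in an orthonormal basis of $\mathcal F$, and put $h_k=1+|X_k|^2$. By the induction hypothesis, $\mathbb Eh_k^{2\vartheta}$ is bounded uniformly in $k$ and $j$. Fix a unit vector $f\perp\mathcal F$ and let $\zeta_k=B_k^tf$. The reduced likelihood depends only on the projection onto $\mathcal F$, so Gaussian regression gives
$$\zeta_{k+1}=X_{k+1}g_k+s_k\xi_{k+1}.$$
Here $\xi_{k+1}$ is standard Gaussian, independent of the past and of the whole sequence $X=(X_l)$. We have $|g_0|^2\le\operatorname{tr}A_0$ and $s_0^2\le\operatorname{tr}A_0$. For $k\ge1$,
$$g_k=X_k^t(\mathrm{Id}+X_kX_k^t)^{-1}\zeta_k,\qquad ms_k^2=1+\zeta_k^t(\mathrm{Id}+X_kX_k^t)^{-1}\zeta_k.$$
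Let $\omega_k$ be the larger of $\|\mathbb E[g_kg_k^t\mid X]\|$ and $\mathbb E[s_k^2\mid X]$. Then
$$\mathbb E[\zeta_{k+1}\zeta_{k+1}^t\mid X]\le\omega_k(\mathrm{Id}+X_{k+1}X_{k+1}^t),$$
and consequently
$$\omega_{k+1}\le\max\Big(1-\frac1{h_{k+1}},\frac nm\Big)\omega_k+1\le\Big(1-\frac{a_g}{mh_{k+1}}\Big)\omega_k+1.$$
Summing over an orthonormal basis of $\mathcal F^\perp$, we obtain
$$\mathbb E[\operatorname{tr}A_t\mid X]\le c\,h_t\,(t+\chi_t\operatorname{tr}A_0),\qquad \chi_t=\exp\Big(-\frac{a_g}m\sum_{k=1}^{t-1}\frac1{h_k}\Big).$$
By the Jensen and Cauchy–Schwarz inequalities,
$$\limsup_j\mathbb E[V_t/V_0]\le c\,\sup_j(\mathbb E\chi_t^{2\vartheta})^{1/2}.$$
With probability $1-O(s^{-2\vartheta})$, at least half of $h_1,\dots,h_{t-1}$ are at most $s$. So the right-hand side tends to zero as $t\to\infty$, which proves (6.2). ∎

When $\operatorname{tr}A_0<j$, take $t=1$. Every starting point then has a time $1\le t\le j$ with $\mathbb EV_t\le V_0/2+c'$. Put $\lambda=2^{-1/j}$, and choose $c$ such that
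$$\mathbb EV_k\le c\lambda^kV_0+2cc'\sum_{l\le k}\lambda^l$$
for $k\le j$. The Markov property at time $t$ extends this inequality to all $k$ by induction. This proves (6.1).

On each sublevel set of $\operatorname{tr}A$, the transition density is bounded below on the unit ball, so these sets are small. Together with (6.1), this gives a geometric drift condition and a minorization condition for an iterate of the kernel. Geometric ergodicity follows from [11, Theorem 15.0.1]. ∎

## 7. Conclusion and discussion

For the deformable template model, replacing exact simulation by a fixed number of Gibbs sweeps can turn a geometrically ergodic heating period into a transient one. The improper prior is not enough to cause this, since Theorem 4.1 holds with the same prior. A high acceptance rate is no evidence of stability either: along the divergence it tends to one. In the regime (4.1), the heating period must eventually be stopped or truncated.

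The results have two limits. Our proof gives a very large constant ($c_0=10^9$ suffices). The setting of [3], with $d=72$ and $n\le20$, is therefore covered by Theorem 4.2 but not by Theorem 4.3. We also give no useful estimate of the time at which the escape begins. With informative images we expect a long stay near a mode, which would agree with the good templates reported in [3].

Several questions remain open. We do not know the exact boundary between recurrence and transience, nor the behavior of the hybrid chain when $n\ge d$. It would also be useful to know whether the condition $a_g\ge4k_g+1$, or a small constant step-size, restores an invariant probability.

## References

[1] S. Allassonnière, Y. Amit and A. Trouvé. Towards a coherent statistical framework for dense deformable template estimation. *J. R. Stat. Soc. B*, 69:3–29, 2007.

[2] S. Allassonnière and E. Kuhn. Convergent stochastic Expectation Maximization algorithm with efficient sampling in high dimension. Application to deformable template model estimation. arXiv:1207.5938.

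[3] S. Allassonnière, E. Kuhn and A. Trouvé. Construction of Bayesian deformable models via stochastic approximation algorithm: a convergence study. arXiv:0706.0787.

[4] Y. Amit and U. Grenander. Comparing sweep strategies for stochastic relaxation. *J. Multivariate Anal.*, 37:197–222, 1991.

[5] G. Celeux and J. Diebolt. The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quart.*, 2:73–82, 1985.

[6] B. Delyon, M. Lavielle and E. Moulines. Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.*, 27:94–128, 1999.

[7] S. Gruffaz, K. Kim, A. O. Durmus and J. R. Gardner. Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*, 2024.

[8] J. P. Hobert and G. Casella. The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *J. Amer. Statist. Assoc.*, 91:1461–1473, 1996.

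[9] E. Kuhn and M. Lavielle. Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM Probab. Stat.*, 8:115–131, 2004.

[10] K. Łatuszyński, G. O. Roberts and J. S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.*, 23:66–98, 2013.

[11] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[12] S. F. Nielsen. The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, 6:457–489, 2000.

[13] Y. Peres, S. Popov and P. Sousi. On recurrence and transience of self-interacting random walks. *Bull. Braz. Math. Soc.*, 44:841–867, 2013.

[14] G. O. Roberts and S. K. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Stat. Soc. B*, 59:291–317, 1997.

[15] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218:600–633, 2008.
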